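# Metropolis Sampling for Diffusion Models on Fractal Domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Constrained diffusion models can be simulated by proposing a Gaussian step and staying in place whenever the proposal leaves the domain. This Metropolis sampler is used on domains as rough as coastlines, although it was justified for smooth convex domains and without a rate. We determine its worst-case order of weak convergence to reflected Brownian motion on planar quasidisks, whose boundaries can have any dimension in $[1,2)$. The order is $\tau_*/2$, where $\tau_*$ is the infimum of the correlation dimension of harmonic measure. It lies strictly between $0.356$ and $1/2$. Every smaller order also holds in total variation, for the noising process and for denoising with smooth scores that vanish near the boundary. For quasidisks of small distortion we find the exact order of each domain. In every dimension we obtain a polynomial rate on all uniform domains. A rate independent of roughness is impossible in dimension three, and impossible in the plane if rejected proposals are redrawn.

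## 1 Introduction

A diffusion model for data confined to a domain $M$ needs a noising process that respects the constraint. Reflected Brownian motion (RBM) is a natural choice (Fishman et al., 2023a; Lou and Ermon, 2023), but its standard discretisations must locate the boundary and its normal. Fishman et al. (2023b) observed that a membership test suffices: propose a Gaussian step of variance $\gamma$ and discard it if it leaves $M$. They proved that this chain converges weakly to RBM on bounded convex $C^2$ domains, as does a variant that redraws the proposal until it is accepted.

The method is most attractive far from these assumptions. Its authors ran it inside the border of the continental United States. A coastline has no useful normal vector, and the perimeter of a polygonal model grows with the resolution of the map. One might expect accuracy to collapse on such domains. If a planar boundary has dimension $D$, a fraction of about $\gamma^{(2-D)/2}$ of the proposals is rejected, which suggests an error of that size.

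We show that the redrawing variant has an error at least this large, whereas the Metropolis sampler can do much better. Its error is controlled by the area of the boundary layer *after the domain has been mapped conformally to a disc*. This yields an order above $0.356$ on every quasidisk, however close $D$ is to two. Matching lower bounds identify the worst-case order with a universal constant of conformal mapping. To our knowledge, these are the first rates of weak convergence for a discretisation of RBM on fractal domains.

## 2 Background

**Reflected Brownian motion.** Let $M\subset\mathbb R^d$ be a bounded domain. Write $\delta(x)=\operatorname{dist}(x,\partial M)$ and $M_r=\{x\in M:\delta(x)<r\}$. The norm $\|\cdot\|$ is that of $L^2(M)$. Without a normal vector, RBM is defined through the Dirichlet form
$$\mathcal E(u)=\tfrac12\int_M|\nabla u|^2,\qquad u\in H^1(M).$$
The associated operator is the Neumann Laplacian $L=-\frac12\Delta$, and the transition semigroup is $P_t=e^{-tL}$.

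**Metropolis and rejection kernels.** Throughout, $0<\gamma\le1$, $h=\sqrt\gamma$, $Z\sim\mathrm N(0,\mathrm{Id})$ and $\ell(r)=\log(e+1/r)$. Let $\rho_\gamma$ be the density of $hZ$, and let $a(x)=\mathbb P(x+hZ\in M)$. The Metropolis kernel and the rejection (redrawing) kernel are
$$Q_\gamma f=\rho_\gamma*(f1_M)+(1-a)f,\qquad \hat Q_\gamma f=\rho_\gamma*(f1_M)/a .$$
The operator $L_\gamma=(I-Q_\gamma)/\gamma$ is symmetric, with quadratic form
$$\mathcal E_\gamma(u)=\frac1{2\gamma}\iint_{M\times M}\rho_\gamma(x-y)\,|u(x)-u(y)|^2\,dx\,dy.\tag{1}$$

**Uniform domains and quasidisks.** A domain is *$\kappa$-uniform* if any two points $x,y$ are joined by a curve of length at most $\kappa|x-y|$ along which $\delta$ is at least $\kappa^{-1}$ times the arclength to the nearer end. A *$K$-quasidisk* is the image of the unit disc $\mathbb D$ under a $K$-quasiconformal map of $\mathbb C$. Quasidisks are exactly the bounded simply connected uniform domains of the plane, and $\kappa$ can be taken to depend only on $K$ (Gehring and Hag, 2012). They include all Koch snowflakes. Let $\mathsf D_K$ be the class of $K$-quasidisks of diameter one.

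**Harmonic measure.** For a quasidisk $M$ and $z\in M$, let $\psi_z:M\to\mathbb D$ be conformal with $\psi_z(z)=0$. Write $|\cdot|$ for area and set $\Theta(r)=\sup_z\delta(z)^2|\psi_z(M_r)|$. With $r\to0$, define
$$\dim_2(M)=\sup\{s:|\psi_z(M_r)|=O(r^s)\},\qquad \tau(M)=\sup\{s:\Theta(r)=O(r^s)\}.$$
The first exponent does not depend on $z$, and $\tau(M)\le\dim_2(M)$. It is the lower *correlation dimension* of harmonic measure: $|\psi_z(M_r)|$ is comparable to the probability that two independent Brownian motions from $z$ leave $M$ within distance $r$ of each other. Put
$$\tau_*=\inf\{\dim_2(M):M\text{ a quasidisk}\}.$$

For $\phi=\psi_z^{-1}$, Koebe's theorem gives
$$\int_M\delta^{-s}|\psi_z'|^2\asymp I_s(\phi):=\int_{\mathbb D}\big((1-|\zeta|)\,|\phi'(\zeta)|\big)^{-s}\,dA.\tag{2}$$
The *integral means spectrum* of $\phi$ is
$$\beta_\phi(t)=\limsup_{r\uparrow1}\frac{\log\int_0^{2\pi}|\phi'(re^{i\theta})|^t\,d\theta}{\log(1/(1-r))}.$$
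These means increase with $r$, and $\beta_\phi$ is convex, nonnegative and zero at the origin. By (2), $\dim_2(M)$ is therefore the root in $(0,1]$ of $\beta_\phi(-s)=1-s$. Likewise $\beta_*(-\tau_*)=1-\tau_*$, where $\beta_*$ is the supremum of $\beta_\phi$ over all quasidisks. See Makarov (1998) for these spectra.

## 3 Metropolis sampling on fractal domains

Section 3.1 explains what existing guarantees cover. Section 3.2 states the results and outlines their proofs.

### 3.1 Limitations of existing guarantees

Classical weak error expansions require bounded derivatives of $P_tf$ up to the boundary. On a snowflake even the first derivative is typically unbounded. Dirichlet form methods tolerate rough boundaries, but proceed by compactness and give no rate.

| Work | Scheme | Domain | Weak order |
|---|---|---|---|
| Bossy et al. (2004) | reflection | smooth | $1$ |
| Burdzy and Chen (2013) | lattice walk | any bounded | no rate |
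| Fishman et al. (2023b) | Metropolis | convex, $C^2$ | no rate |
| This paper | Metropolis | uniform, any $d$ | positive |
| This paper | Metropolis | quasidisk | worst case $\tau_*/2$ |

### 3.2 Relating the Metropolis error to harmonic measure

**Definition 1.** The *weak error* and *weak order* of the Metropolis sampler are
$$\operatorname{err}_M(\gamma)=\sup\big\{\|Q_\gamma^nf-P_{n\gamma}f\|:\ n\ge0,\ f\in D(L),\ \|Lf\|\le1\big\},$$
$$\operatorname{ord}(M)=\sup\{\alpha:\operatorname{err}_M(\gamma)=O(\gamma^\alpha)\}.$$

The error is thus uniform in time and averaged over the starting point. The following is the main result.

**Theorem 2.**

(a) *If $\alpha<\tau_*/2$, then for every $K$ there is $C$ such that $\operatorname{err}_M(\gamma)\le C\gamma^\alpha$ for all $M\in\mathsf D_K$ and all $\gamma$.*

(b) *If $\alpha>\tau_*/2$, then for some $K$ no such $C$ exists.*

(c) *Every quasidisk satisfies $\operatorname{ord}(M)\ge\tau(M)/2\ge\tau_*/2$. There is an absolute constant $K_0>1$ such that $\operatorname{ord}(M)=\tau(M)/2$ for every $K_0$-quasidisk.*

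The constant in (a) does not involve the perimeter or the number of vertices. The proof passes through the energy that a Neumann solution can store in a boundary layer:
$$m_u(r)=\int_{M_r}|\nabla u|^2,\qquad \Lambda(r)=\sup\{m_u(r):u\in D(L),\ \|Lu\|\le1\}.$$

**Theorem 3.** *Let $M\subset\mathbb R^d$ be $\kappa$-uniform of diameter one. Suppose that for some $s\in(0,1]$,*
$$\Lambda(r)\le Ar^s\quad\text{for all }r>0.\tag{3}$$

(a) *We have $\operatorname{err}_M(\gamma)\le C\ell(\gamma)\gamma^{s/2}$, with $C=C(d,\kappa,A,s)$.*

(b) (Noising.) *If $x\in M$ and $\delta(x)\ge\delta_0>0$, then, with $C=C(d,\kappa,A,s,\delta_0)$,*
$$\sup_{n\ge0}\|Q_\gamma^n(x,\cdot)-P_{n\gamma}(x,\cdot)\|_{\rm TV}\le C\gamma^{s/2}.$$

(c) (Denoising.) *Let $b$ be a smooth vector field on $[0,T]\times\mathbb R^d$ vanishing outside a fixed compact subset of $M$. Let $Y_0$ be uniform on $M$. Set $Y_{n+1}=Y_n+\gamma b(n\gamma,Y_n)+hZ_n$ if this point lies in $M$, and $Y_{n+1}=Y_n$ otherwise, with $Z_n$ independent standard Gaussians. Let $q_t$ be the density of the corresponding reflected diffusion, so that $\partial_tq=-Lq-\operatorname{div}(bq)$ and $q_0=1/|M|$. Then, with $C$ independent of $\gamma$,*
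$$\max_{n\gamma\le T}\|\operatorname{Law}(Y_n)-q_{n\gamma}\|_{\rm TV}\le C\gamma^{s/2}.$$

The idea is to write $\mathcal E_\gamma=\mathcal E-\mathcal D+\mathcal H$. The form $\mathcal D$ records energy lost by discarding and averaging increments, while $\mathcal H$ records jumps across the complement of $M$. Both are nonnegative and controlled by layer energy. Symmetry then gives an error of order $h^s$ between the inverse generators. It remains to estimate $\Lambda$.

**Proposition 4.**

(a) *Every $\kappa$-uniform domain of diameter one satisfies (3), with $A$ and $s>0$ depending only on $d$ and $\kappa$.*

(b) *For $M\in\mathsf D_K$ and $r>0$, with $C=C(K)$,*
$$\Theta(r)\le C(\Lambda(r)+r^2),\qquad\Lambda(r)\le C\ell(r)^2\,\Theta(r).$$

(c) *For $0<s<\tau_*$ and $M\in\mathsf D_K$, we have $\Theta(r)\le C(K,s)\,r^s$.*

Theorem 3 and Proposition 4 give Theorem 2(a) and the inequalities in Theorem 2(c). They also give both total variation bounds on every quasidisk, for every $0<s<\tau_*$. For the lower bounds we show that $\mathcal D$ dominates $\mathcal H$ when the boundary is nearly flat at the scale of one step.

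**Assumptions on $M$.** No convexity, normal vector or finite perimeter is needed. The restriction $K\le K_0$ prevents cancellation between $\mathcal D$ and $\mathcal H$, and we do not know whether it is necessary. We treat Euclidean domains and time marginals. Sharpness refers to the error in Definition 1. The constant in Proposition 4(c) comes from a category argument and is not explicit.

## 4 Related work on approximations of reflected SDEs

First-order weak schemes for smooth domains are given by Gobet (2001), Bossy et al. (2004) and Leimkuhler et al. (2023). Burdzy and Chen (2008, 2013) prove invariance principles on very general domains, without rates. For Metropolis chains, spectral convergence to the Neumann Laplacian is due to Diaconis et al. (2011) on Lipschitz domains and to Michel (2021) on domains with cusps.

Boundary layer estimates have been used to study spectral stability under changes of domain (Davies, 2000; Burenkov and Davies, 2002). In physics, Halsey and Leibig (1992) related the impedance of a rough electrode to the correlation dimension of harmonic measure.

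Several of our tools are borrowed. Appendix C adapts the duality and Ritz projection arguments of finite element theory (Thomée, 2006). It interpolates by local averaging as in Burago et al. (2014). Proposition 4(a) uses the hole-filling argument of Widman (1971). The passage from individual to uniform bounds in Proposition 4(c) is in the spirit of Carleson and Jones (1992) and Makarov (1998).

## 5 Examples

### 5.1 The size of the universal exponent

**Proposition 5.** *We have $\tau_*\ge1/(1+\beta_*(-1))>0.712$. For every $K>1$ there is a $K$-quasidisk with $\dim_2(M)<1$. In particular, some quasidisks have weak order strictly below $1/2$.*

*Proof.* Convexity gives $1-\tau_*=\beta_*(-\tau_*)\le\tau_*\beta_*(-1)$. Hedenmalm and Shimorin (2005) proved that $\beta_\phi(-1)\le0.403$ for every univalent $\phi$.

For the second claim we use the classical lacunary example (Pommerenke, 1992, Chapter 8),
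$$\log\phi'(\zeta)=-\varepsilon\sum_{k\ge0}\zeta^{2^k}.$$
Here $(1-|\zeta|^2)|\zeta\phi''/\phi'|\le C\varepsilon$. By the criterion of Becker (1972), for small $\varepsilon$ the map $\phi$ extends to a $\frac{1+C\varepsilon}{1-C\varepsilon}$-quasiconformal map of $\mathbb C$. The Taylor coefficients of $(\phi')^{-1/2}$ dominate those of $\prod_k(1+\frac\varepsilon2\zeta^{2^k})$. Parseval's identity gives $\beta_\phi(-1)\ge\log_2(1+\varepsilon^2/4)>0$, so $\dim_2<1$. The last claim follows from Theorem 2(c). ∎

The bound $\beta_*(-1)<1/4$ implied by the recent preprint of OpenAI (2026) raises the guaranteed order from $0.356$ to above $2/5$.

### 5.2 Rejection sampling and higher dimensions

**Proposition 6.** *Let $M$ be a quasidisk whose boundary has upper Minkowski dimension $D$. The rejection sampler on $M$ has weak order at most $(2-D)/2$. So does the Metropolis sampler on $M\times(0,1)^k$, for every $k\ge1$.*

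*Proof.* By (G1) in Appendix B, $\int_M(1-a)\ge c|M_h|$, and $|M_h|$ is not $O(h^s)$ for any $s>2-D$.

Take $f\in C_c^\infty(M)$ with $\int f=1$. The kernel $\hat Q_\gamma$ has a density bounded below and invariant measure $a\,dx$. Hence
$$\lim_{n\to\infty}(\hat Q_\gamma^nf-P_{n\gamma}f)=\frac{\int fa}{\int_M a}-\frac1{|M|}\ge c|M_h|-O(\gamma^2).$$

On the cylinder take the Neumann eigenfunction $u=\cos\pi x_3$. Both energies of $u$ factor over the product. On the cube, $\mathcal E_\gamma\le\mathcal E$ by convexity and Lemma 8(i). Thus $\mathcal E(u)-\mathcal E_\gamma(u)\ge c\int_M(1-a)$, and Lemma 13 concludes. ∎

Quasicircles exist with $D$ arbitrarily close to two. The two samplers of Fishman et al. (2023b) therefore behave very differently on rough planar domains.

## 6 Conclusion

A membership test is enough to approximate reflected diffusions at a polynomial rate on uniform domains. On quasidisks the Metropolis sampler keeps an order of at least $\tau_*/2$, and this is the best uniform guarantee. The endpoint $\alpha=\tau_*/2$, the exact order of an individual quasidisk of large distortion, and the extension to curved surfaces are not settled here.

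---

# Supplementary to: Metropolis Sampling for Diffusion Models on Fractal Domains

## A Overview

Appendix B lists the geometric facts we use. Appendix C proves Theorem 3, Appendix D proves Proposition 4, and Appendix E proves the lower bounds in Theorem 2. Unless stated otherwise, $M$ is uniform of diameter one, and the constants $c,C$ depend only on the parameters allowed in the statement being proved.

## B Geometric concepts

**(G1) Balls.** For $x\in\overline M$ and $r\le1$, the set $M\cap B(x,r)$ contains a ball of radius $cr$. In particular $a\ge c$. If $M$ is a quasidisk and $x\in\partial M$, then $B(x,r)\setminus M$ also contains such a ball.

**(G2) Local Poincaré inequalities.** For $x\in M$, $r>0$ and $u\in H^1(M)$,
$$\inf_{t\in\mathbb R}\|u-t\|_{L^q(M\cap B(x,r))}\le Cr^{1+d/q-d/2}\,\|\nabla u\|_{L^2(M\cap B(x,Cr))}.$$
This holds for $q=2$, and for $q=4$ when $d=2$ (Björn and Shanmugalingam, 2007; Hajłasz and Koskela, 2000). In particular $L$ has a spectral gap of at least $c$.

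**(G3) Improved Poincaré inequality.** We have $\inf_t\|u-t\|\le C\|\delta\nabla u\|$ (Hurri-Syrjänen, 1994).

**(G4) Extensions.** Let $M=F(\mathbb D)$ with $F$ $K$-quasiconformal. The Riemann map sending $0$ to $F(0)$, and the exterior Riemann map fixing $\infty$, extend by reflection to $K^2$-quasiconformal maps of $\mathbb C$. Any such map $\Phi$ is quasisymmetric: $|x-y|\le t|x-z|$ implies $|\Phi(x)-\Phi(y)|\le C(K,t)|\Phi(x)-\Phi(z)|$ (Astala et al., 2009).

**(G5) Koebe's estimates.** We have $\frac14(1-|\psi_z|^2)\le\delta|\psi_z'|\le1-|\psi_z|^2$, and $\psi_z(B(z,\delta(z)/2))\supset B(0,1/32)$.

**(G6) Flatness.** Let $\eta(r)\in[0,1]$ be the infimum of the $\varepsilon\geq0$ with the following property. For every $\xi\in\partial M$ there is a unit vector $\nu$ such that the points $x\in B(\xi,r)$ with $\nu\cdot(x-\xi)>\varepsilon r$ lie in $M$, and those with $\nu\cdot(x-\xi)<-\varepsilon r$ do not.

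For each $\varepsilon>0$ there is $K>1$ such that all $K$-quasidisks satisfy $\limsup_{r\to0}\eta(r)\le\varepsilon$. Indeed, by compactness of normalised quasiconformal maps, when $K$ is near one the map $F$ is close to a similarity on every disc, relative to the size of the image.

## C Convergence to the reflected process

### C.1 Comparison of the energies

Let $\mathcal H(u)$ be the part of (1) coming from pairs whose segment $[x,y]$ is not contained in $M$. Let $\mathcal B(u)$ be the part coming from pairs with $|x-y|\ge\delta(x)$, so that $\mathcal H\le\mathcal B$. Define $\mathcal D$ on $H^1(M)$ by
$$\mathcal E_\gamma=\mathcal E-\mathcal D+\mathcal H.\tag{4}$$
Put $p_j=\exp(-4^j/16)$.

**Lemma 7.** *For $u\in H^1(M)$,*
$$\mathcal B(u)\le C\sum_{j\ge0}p_j\,m_u(C2^jh)\le C\mathcal E(u).$$
*If $d=2$, then also $\mathcal H(u)\le C\sum_{j\ge0}p_j\,\eta(3\cdot2^jh)^{1/2}\,m_u(C2^jh)$.*

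*Proof.* Set $r=2^jh$. Consider the pairs in $\mathcal B$ with $r/2\le|x-y|<r$, omitting the lower bound when $j=0$. For these, $x\in M_r$ and $\rho_\gamma(x-y)\le Ch^{-d}e^{-4^j/8}$.

Take a maximal $r$-separated set $\{x_i\}\subset M_r$. Each pair lies in some $U_i\times U_i$, where $U_i=M\cap B(x_i,2r)$. By (G2),
$$\iint_{U_i\times U_i}|u(x)-u(y)|^2\le Cr^{d+2}\int_{M\cap B(x_i,Cr)}|\nabla u|^2.\tag{5}$$
The sets on the right have bounded overlap and lie in $M_{Cr}$. Summing over $i$ and $j$ proves the first claim.

Now let $d=2$, and choose $\xi\in\partial M$ with $U_i\subset B(\xi,3r)$. If a segment with endpoints in $U_i$ leaves $M$, then one endpoint lies in the strip of (G6), because the inner cap is convex. Such pairs have measure at most $C\eta(3r)r^4$. Cauchy–Schwarz and (G2) with $q=4$ give (5) for these pairs with the additional factor $\eta(3r)^{1/2}$. ∎

**Lemma 8.**

(i) *On any domain, $0\le\mathcal D\le\mathcal E$.*

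(ii) *On a quasidisk, $\mathcal D(u)\ge c\,m_u(h)$.*

(iii) *Under (3), if $\|Lu\|\le1$, then $\mathcal D(u)+\mathcal B(u)+\gamma\|L_\gamma u\|^2\le Ch^s$.*

*Proof.* Let $J=\nabla u$ on $M$ and $J=0$ elsewhere. For $x\in\mathbb R^d$ and $t\in[0,1]$, put $k(t)=Z\cdot J(x+thZ)$. Let $V$ be the event $[x,x+hZ]\subset M$. Then
$$\mathcal E(u)=\tfrac12\mathbb E\int_{\mathbb R^d}\int_0^1k^2\,dt\,dx,\qquad(\mathcal E_\gamma-\mathcal H)(u)=\tfrac12\mathbb E\int_{\mathbb R^d}1_V\Big(\int_0^1k\,dt\Big)^2dx.$$
Hence, with the variance taken over uniform $t$,
$$\mathcal D(u)=\tfrac12\,\mathbb E\int_{\mathbb R^d}\Big[1_V\operatorname{Var}(k)+1_{V^c}\int_0^1k^2\,dt\Big]dx.\tag{6}$$
This proves (i).

For (ii), substitute $y=x+thZ$ in the last term and keep only $t\le1/2$ and $y\in M_h$. By (G1), the event $y+(1-t)hZ\notin M$ occurs for all $Z$ in a ball of radius $c$ inside $B(0,4)$. The Gaussian integral of $(Z\cdot J(y))^2$ over this ball is at least $c|J(y)|^2$.

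For (iii), Lemma 7 and (3) give $\mathcal B(u)\le Ch^s$. We next show that
$$\|J(\cdot+y)-J\|_{L^2(\mathbb R^d)}^2\le C|y|^s.\tag{7}$$
We may assume $r=|y|\le1$. The interior $H^2$ estimate on Whitney balls, followed by a dyadic sum using (3), gives
$$\int_{M\setminus M_r}|\nabla^2u|^2\le C\|Lu\|^2+C\int_{M\setminus M_{r/2}}\delta^{-2}|\nabla u|^2\le Cr^{s-2}.$$
Points of $M\setminus M_{2r}$ therefore contribute at most $Cr^s$ to (7). All other points contribute at most $4m_u(3r)$. This proves (7).

Since $\operatorname{Var}(k)\le\int_0^1(k(t)-k(0))^2dt$, the first term of (6) is at most $Ch^s$ by (7). On $V^c$, every point of the segment is within $h|Z|$ of $\partial M$. The second term is thus at most $\mathbb E[|Z|^2m_u(2h|Z|)]\le Ch^s$.

Finally,
$$\gamma L_\gamma u(x)=-\mathbb E\big[(u(x+hZ)-u(x))\,1_{x+hZ\in M}\big].$$
On the symmetric event $h|Z|<\delta(x)$ we may subtract $hZ\cdot J(x)$ from the increment. By (7), this event contributes a function of squared norm at most $C\gamma h^s$. By Jensen's inequality, its complement contributes a function of squared norm at most $2\gamma\mathcal B(u)$. ∎

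### C.2 Convergence of the inverse generators

The rejection kernel turns a function of small discrete energy into one of small Dirichlet energy.

**Lemma 9.** *For $v\in L^2(M)$, we have $\gamma^{-1}\|v-\hat Q_\gamma v\|^2+\mathcal E(\hat Q_\gamma v)\le C\mathcal E_\gamma(v)$.*

*Proof.* Let $S(x)=\int_M\rho_\gamma(x-y)|v(y)-v(x)|^2dy$, so that $\int_MS=2\gamma\mathcal E_\gamma(v)$. Jensen's inequality gives $|v-\hat Q_\gamma v|^2\le S/a$. Moreover,
$$\nabla\hat Q_\gamma v(x)=\frac1{a(x)}\int_M\nabla\rho_\gamma(x-y)\,\big(v(y)-\hat Q_\gamma v(x)\big)\,dy.$$
By Cauchy–Schwarz and the minimising property of the mean, $|\nabla\hat Q_\gamma v|^2\le dS/(\gamma a^2)$. Now use $a\ge c$. ∎

Together with (G2), this gives a spectral gap for $L_\gamma$. Hence $\Gamma=L_\gamma^{-1}-L^{-1}$ is a bounded symmetric operator on the functions of mean zero.

**Lemma 10.** *Under (3), $\|\Gamma\|\le Ch^s$.*

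*Proof.* Let $f$ have mean zero and norm one. Put $u=L^{-1}f$ and $g=L_\gamma u-f$. For $v\in L^2(M)$, the polarised form of (4) gives
$$\langle g,v\rangle=\langle g,v-\hat Q_\gamma v\rangle+\mathcal H(u,\hat Q_\gamma v)-\mathcal D(u,\hat Q_\gamma v).$$
Apply Cauchy–Schwarz to each term, using that $\mathcal H$ and $\mathcal D$ are nonnegative forms bounded by $C\mathcal E$. Lemmas 8(iii) and 9 yield
$$\langle g,v\rangle^2\le Ch^s\mathcal E_\gamma(v).$$
Taking $v=L_\gamma^{-1}g$ gives $0\le\langle g,L_\gamma^{-1}g\rangle\le Ch^s$. Since $\Gamma f=-L_\gamma^{-1}g$ and $f=L_\gamma u-g$,
$$\langle f,\Gamma f\rangle=\mathcal D(u)-\mathcal H(u)+\langle g,L_\gamma^{-1}g\rangle=O(h^s).\qquad∎$$

### C.3 Proof of Theorem 3

Let $w$ be a curve in $D(L)$ with $w'=-Lw+F$. A subscript $n$ denotes evaluation at time $n\gamma$. Set $\tilde w=w+\Gamma Lw$, so that $L_\gamma\tilde w=Lw$. Then
$$\tilde w_{n+1}-Q_\gamma\tilde w_n-\gamma F_n=(w_{n+1}-w_n-\gamma w_n')+\Gamma L(w_{n+1}-w_n).\tag{8}$$
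By Lemma 10, $\|\tilde w-w\|\le Ch^s\|Lw\|$, and the right side of (8) has norm at most
$$Ch^s\int_{n\gamma}^{(n+1)\gamma}\big(\|w''\|+\|Lw'\|\big)\,dt.\tag{9}$$
Markov kernels contract total variation, and $Q_\gamma$ also contracts $L^2$. It therefore suffices in each case to sum the one-step residuals. By symmetry, $Q_\gamma$ acts in the same way on functions and densities.

**Part (a).** Take $w_t=P_tf$ and $F=0$. The spectral theorem gives $\|w''\|=\|Lw'\|\le Ct^{-1}e^{-ct}$. The sum of (9) over $n\ge1$ is thus at most $C\ell(\gamma)h^s$. For $n=0$, the right side of (8) has norm at most $2\gamma+2\|\Gamma\|$.

**Part (b).** Choose a smooth $\chi$ supported in $B(x,\delta_0/2)$ and equal to one on $B(x,\delta_0/4)$. Choose a smooth $\theta$ equal to one on $[0,1]$ and zero on $[2,\infty)$. Set
$$v_t=\theta(t)\,\chi\,\rho_t(\cdot-x),\qquad F_t=(\tfrac12\Delta-\partial_t)v_t,\qquad w_t=\int_0^tP_{t-t'}F_{t'}\,dt',$$
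with $v_0$ the unit mass at $x$. Duhamel's formula gives $P_t(x,\cdot)=v_t+w_t$.

The function $F$ is smooth, compactly supported, and vanishes to infinite order at $t=0$. Time derivatives of $w$ can therefore be moved onto $F$, and $Lw=F-w'$. With the spectral gap, this gives $\|Lw\|\le C$ and $\|w''\|+\|Lw'\|\le Ce^{-ct}$. So (9) sums to at most $Ch^s$.

Duhamel's formula on $\mathbb R^d$ gives $v_{n+1}=\rho_\gamma*v_n-\gamma F_n+O(\gamma^2)$ in total variation. From the support of $\chi$, the rejection probability is $O(\gamma^2)$. Hence
$$v_{n+1}-Q_\gamma v_n+\gamma F_n=O(\gamma^2),$$
and the left side vanishes for $n\gamma\ge2$. Adding this to (8), the residuals of $v_n+\tilde w_n$ sum to at most $Ch^s$.

**Part (c).** Take $w=q$ and $F=-\operatorname{div}(bq)$. The formal time derivatives of $q$ at $t=0$ lie in $C_c^\infty(M)$, so all compatibility conditions hold. Energy estimates for the time-differentiated equations give $q\in C^\infty([0,T];D(L))$. By interior regularity, $q$ is smooth on $[0,T]\times M$. Thus (9) sums to $O(h^s)$.

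Let $Q_{\gamma,n}$ be the action on densities of the $n$th step of $Y$. Put $e=\Gamma Lq_n$, so that $\|e\|\le Ch^s$. It remains to prove, for small $\gamma$, that
$$(Q_{\gamma,n}-Q_\gamma)(q_n+e)=\gamma F_n+O(\gamma h^s)\quad\text{in }L^1.\tag{10}$$
Let $|f|\le1$ and $g=\rho_\gamma*(f1_M)$. Rejections from the support of $b$ have probability $O(\gamma^2)$, so
$$\langle(Q_{\gamma,n}-Q_\gamma)v,f\rangle=\int_Mv(x)\,[g(x+\gamma b_n(x))-g(x)]\,dx+O(\gamma^2\|v\|).$$
For $v=q_n$, a change of variables shows that this equals $\gamma\langle F_n,g\rangle+O(\gamma^2)=\gamma\langle F_n,f\rangle+O(\gamma^2)$. For $v=e$, the bound $|\nabla^2g|\le C/\gamma$ shows that it equals $\gamma\int e\,b_n\cdot\nabla g+O(\gamma h^s)$. After moving the convolution onto $eb_n$, it suffices to show
$$\|\nabla\rho_\gamma*(\chi e)\|\le Ch^s$$
for each component $\chi$ of $b_n$.

On the support of $\chi$, Taylor's formula gives $L_\gamma e=(L-L_\gamma)q_n=O(\gamma)$. Expanding (1),
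$$\mathcal E_\gamma(\chi e)=\langle L_\gamma e,\chi^2e\rangle+\frac1{2\gamma}\iint\rho_\gamma(x-y)\,e(x)e(y)\,(\chi(x)-\chi(y))^2\le C\gamma\|e\|+C\|e\|^2.$$
The right side is $O(h^{2s})$. Since $\int\nabla\rho_\gamma=0$ and $1-a=O(\gamma^2)$ on the support of $\chi$, Cauchy–Schwarz gives $\|\nabla\rho_\gamma*(\chi e)\|^2\le C\mathcal E_\gamma(\chi e)+C\|e\|^2$. This proves (10). ∎

## D Energy in the boundary layer

### D.1 Uniform domains: proof of Proposition 4(a)

Let $\|Lu\|\le1$, so that $\|\nabla u\|\le C$, and let $r$ be small. Take a maximal $r$-separated set $\{x_i\}\subset M_{2r}$. Take a partition of unity $\chi_i$ on $M_{2r}$ subordinate to the balls $B(x_i,2r)$, with $|\nabla\chi_i|\le C/r$. By (G1), choose balls $B_i\subset B(x_i,r)$ of radius $cr$ with $2B_i\subset M$. Let $u_i$ be the mean of $u$ on $B_i$, and put $\bar u=\sum_i\chi_iu_i$.

By uniformity, two points at depth comparable to $r$ and at distance $O(r)$ are joined by a chain of boundedly many balls of radius comparable to $r$. These balls lie in $S=M_{C_1r}\setminus M_{c_1r}$, for suitable $c_1<1<C_1$. Poincaré's inequality along such chains gives
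$$\int_{M_{2r}}|\nabla\bar u|^2+r^{-2}\int_{M_{2r}\setminus M_r}|u-\bar u|^2\le C\int_S|\nabla u|^2.$$
Also $\|u-\bar u\|_{L^2(M_{2r})}\le Cr$ by (G2).

Let $\theta$ be $r^{-1}$-Lipschitz, equal to one on $M_r$ and zero on $M\setminus M_{2r}$. Testing the equation for $u$ against $\theta^2(u-\bar u)$ yields
$$m_u(c_1r)\le C\big(m_u(C_1r)-m_u(c_1r)\big)+Cr.$$
Hence $m_u(c_1r)\le\frac C{C+1}m_u(C_1r)+r$. Iterating proves (3) for some $s>0$. ∎

### D.2 Quasidisks: proof of Proposition 4(b)

We first record that
$$\Theta(r)\ge cr^2\quad(r\le1),\qquad\Theta(2r)\le C\Theta(r).\tag{11}$$
For the first bound, take $z$ with $\delta(z)=cr\le r/2$ and apply (G5). For the second, let $x\in M_{2r}\setminus M_r$. Move from $x$ towards a nearest boundary point until reaching $x'$ at depth $r/2$. Then $B(x',r/4)\subset M_r\cap B(x,\frac78\delta(x))$. Koebe's distortion theorem gives
$$|\psi_z'(x)|^2\le Cr^{-2}\int_{M_r\cap B(x,2r)}|\psi_z'|^2,$$
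and we integrate in $x$.

Fix a smooth function $\mu$ that vanishes near zero and equals $1+t^{-2}$ for $t\ge1/64$. For a unit vector $\nu$, define
$$\varphi_\nu(\zeta)=(\nu\cdot\zeta)\,\mu(|\zeta|),\qquad u_{z,\nu}=\varphi_\nu\circ\psi_z.$$

**Lemma 11.** *We have $u_{z,\nu}\in D(L)$ and $\|Lu_{z,\nu}\|\le C/\delta(z)$. If $w\in H^1(M)$ is harmonic in $B(z,\delta(z)/2)$, then*
$$\int_M\nabla u_{z,\nu}\cdot\nabla w=2\pi\,\partial_\nu(w\circ\psi_z^{-1})(0).$$

*Proof.* The function $\varphi_\nu$ is harmonic for $|\zeta|>1/64$ and has zero normal derivative on $\partial\mathbb D$. By conformal invariance, for every $w\in H^1(M)$,
$$\int_M\nabla u_{z,\nu}\cdot\nabla w=-\int_{\mathbb D}(w\circ\psi_z^{-1})\,\Delta\varphi_\nu.$$
Thus $-2Lu_{z,\nu}=(\Delta\varphi_\nu\circ\psi_z)|\psi_z'|^2$, and (G5) gives the norm bound. If $w\circ\psi_z^{-1}$ is harmonic in $B(0,1/32)$, only its linear term contributes, by angular orthogonality. Green's formula gives $-\int_{\mathbb D}(\nu\cdot\zeta)\Delta\varphi_\nu=2\pi$. ∎

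For two orthogonal directions $\nu$ we have $\sum_\nu|\nabla\varphi_\nu|^2\ge4$ on $1/32\le|\zeta|<1$. Lemma 11 and (G5) therefore give $\delta(z)^2|\psi_z(M_r)|\le C\Lambda(r)$ when $\delta(z)\ge2r$. For other $z$, the left side is at most $4\pi r^2$. This proves the first inequality of Proposition 4(b). For the second we need to move the pole.

**Lemma 12.** *If $z\in M$ and $M\not\subset B(z,R)$, there is $z^*\in M$ with $\delta(z^*)\ge cR$ and $|\psi_z'|\le\frac94|\psi_{z^*}'|$ on $M\setminus B(z,R)$.*

*Proof.* Let $\phi$ be the quasisymmetric Riemann map of (G4). Put $\psi=\phi^{-1}$ and $\zeta=\psi(z)$, so that
$$|\psi_z'|=|\psi'|\,\frac{1-|\zeta|^2}{|1-\bar\zeta\psi|^2}.$$
Let $t\le2$ be the distance from $\zeta$ to $\psi(\overline M\setminus B(z,R))$, attained at $\zeta_0$. Obtain $\zeta^*$ by moving $\zeta$ a distance $\min(t/2,|\zeta|)$ towards the origin. Set $z^*=\phi(\zeta^*)$.

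On $M\setminus B(z,R)$ we have $|1-\bar\zeta\psi|\ge|\psi-\zeta|\ge t$, and so $|1-\overline{\zeta^*}\psi|\le\frac32|1-\bar\zeta\psi|$. Since $|\zeta^*|\le|\zeta|$, the derivative bound follows.

Next, $1-|\zeta^*|\ge t/2$, while $\zeta$ and $\zeta_0$ lie within $3t/2$ of $\zeta^*$. Quasisymmetry places both $z$ and $\phi(\zeta_0)$ within $C\delta(z^*)$ of $z^*$. These two points are at least $R$ apart. ∎

We may assume $r\le1$. Let $X$ be a vector field vanishing outside $M_r$, with $\|X\|=1$. Let $\nabla w$ be its orthogonal projection onto the gradients of $H^1(M)$ functions. If $\|Lu\|\le1$, then (G3) gives
$$\int_MX\cdot\nabla u=2\langle Lu,w\rangle\le C\|\delta\nabla w\|.\tag{12}$$
The region $M_{2r}$ contributes at most $2r$ to the last norm. If $\delta(z)\ge2r$, then $w$ is harmonic in $B(z,\delta(z)/2)$. Lemma 11 and the definition of $w$ give
$$\delta(z)|\nabla w(z)|\le C\int_{M_r}|X|\,|\psi_z'|.$$
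Split this integral over the annuli $R\le|x-z|<2R$, where $R=2^jr\le1$ and $j\ge0$. By Lemma 12 and Cauchy–Schwarz, each annulus contributes at most
$$CR^{-1}\Theta(r)^{1/2}\|X\|_{L^2(B(z,2R))}.$$
By Fubini's theorem, this has $L^2(dz)$ norm at most $C\Theta(r)^{1/2}$. There are $O(\ell(r))$ annuli. Taking the supremum over $X$ in (12) gives $\Lambda(r)^{1/2}\le Cr+C\ell(r)\Theta(r)^{1/2}$, and (11) concludes. ∎

### D.3 Uniformity in the domain: proof of Proposition 4(c)

Let $\Sigma$ be the family of $K^2$-quasiconformal maps $\Phi$ of $\mathbb C$ that are conformal outside $\overline{\mathbb D}$, with $\Phi(\zeta)=\zeta+O(1/\zeta)$. We use three standard facts (Astala et al., 2009). The family is compact under locally uniform convergence. Each admissible Beltrami coefficient supported in $\overline{\mathbb D}$ determines exactly one member. Almost everywhere convergence of coefficients implies convergence of the maps.

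Set
$$\mathcal J(\Phi)=\int_{1<|\zeta|<2}\big((|\zeta|-1)|\Phi'(\zeta)|\big)^{-s}\,dA.$$
The function $1/(\Phi(1/\zeta)-\Phi(0))$ maps $\mathbb D$ conformally onto a quasidisk. Since $s<\tau_*$, (2) shows that $\mathcal J(\Phi)<\infty$. By Fatou's lemma, $\mathcal J$ is lower semicontinuous. By Baire's theorem, it is bounded by some $N$ near some $\Phi_0\in\Sigma$. Hence there is $\varepsilon\in(0,1)$ such that $\mathcal J(\tilde\Phi)\le N$ whenever the coefficients of $\tilde\Phi\in\Sigma$ and $\Phi_0$ agree outside $B(1,\varepsilon)$.

Fix $T(\zeta)=(\zeta+t)/(1+t\zeta)$, with $t<1$ so close to one that $T(B(1,1))\subset B(1,\varepsilon)$. Given $\Phi\in\Sigma$, let $\tilde\Phi\in\Sigma$ have the coefficient of $\Phi\circ T^{-1}$ on $T(B(1,1))$, and that of $\Phi_0$ elsewhere. Then $\tilde\Phi\circ T=H\circ\Phi$ on $B(1,1)$, with $H$ holomorphic.

By compactness of $\Sigma$, the function $H$ is uniformly bounded, and $\Phi(B(1,\frac12))$ stays a fixed distance from $\partial\Phi(B(1,1))$. Cauchy's estimate gives $|\tilde\Phi'\circ T|\le C|\Phi'|$ on $B(1,\frac12)\setminus\overline{\mathbb D}$. The map $T$ is fixed and preserves the unit circle, so the part of $\mathcal J(\Phi)$ over $B(1,\frac12)$ is at most $CN$. Finitely many rotations, together with $|\Phi'|\ge c$ for $|\zeta|\ge5/4$, give $\sup_\Sigma\mathcal J<\infty$.

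Now let $M\in\mathsf D_K$, $z\in M$ and $\phi=\psi_z'(z)(\psi_z^{-1}-z)$. By (G4) and a Möbius change of variable, $\phi$ extends $K^2$-quasiconformally to the sphere. Thus $\Phi(\zeta)=1/\phi(1/\zeta)+\phi''(0)/2$ belongs to $\Sigma$. Koebe's growth theorem gives $|\Phi'(\zeta)|\le16|\phi'(1/\zeta)|$, and $|\phi'|\ge c$ on $B(0,\frac12)$. Hence $I_s(\phi)\le C$. By (2) and (G5),
$$|\psi_z(M_r)|\le r^s\int_M\delta^{-s}|\psi_z'|^2\le C\,(r/\delta(z))^s.$$
Multiplying by $\delta(z)^2$ proves the claim. ∎

## E Lower bounds

### E.1 Lost energy forces a weak error

Call $u$ *band-limited* if its spectral measure for $L$ is supported in $[\lambda,2\lambda]$ for some $\lambda>0$.

**Lemma 13.** *On any bounded domain, every band-limited $u$ satisfies*
$$\mathcal E(u)-\mathcal E_\gamma(u)\le8\,(\operatorname{err}_M(\gamma)+\gamma)\,\|Lu\|^2.$$

*Proof.* Put $f=(\lambda+L)u$. Then $\|f\|\le2\|Lu\|$ and $\|Lf\|\le2\lambda\|f\|$. The variational formula for an inverse gives
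$$\langle f,(\lambda+L_\gamma)^{-1}f\rangle\ge2\langle f,u\rangle-\lambda\|u\|^2-\mathcal E_\gamma(u)=\langle f,(\lambda+L)^{-1}f\rangle+\mathcal E(u)-\mathcal E_\gamma(u).$$
On the other hand,
$$(\lambda+L_\gamma)^{-1}=\gamma\sum_{n\ge0}(1+\lambda\gamma)^{-n-1}Q_\gamma^n,$$
and the weights sum to $1/\lambda$. Replacing $Q_\gamma^n$ by $P_{n\gamma}$ changes the quadratic form at $f$ by at most $2\operatorname{err}_M(\gamma)\|f\|^2$. The resulting operator is $(\lambda+(I-P_\gamma)/\gamma)^{-1}$. It differs from $(\lambda+L)^{-1}$ by at most $\gamma$ in norm, because $0\le(1-e^{-t})^{-1}-t^{-1}\le1$. ∎

Define $\Lambda_0$ as $\Lambda$, but using only band-limited $u$. Split the nonzero spectrum below $r^{-2}$ into $O(\ell(r))$ dyadic bands. The part of $u$ above $r^{-2}$ has energy at most $r^2\|Lu\|^2$. Cauchy–Schwarz gives $\Lambda_0\le\Lambda\le C\ell\Lambda_0+Cr^2$. For quasidisks, Proposition 4(b) then yields
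$$\Lambda_0(r)\le C\ell(r)^2\Theta(r),\qquad\Theta(r)\le C\ell(r)\Lambda_0(r)+Cr^2.\tag{13}$$
Combining (4) with Lemmas 7, 8(ii) and 13 gives the key inequality
$$\Lambda_0(h)\le C\big(\operatorname{err}_M(h^2)+h^2\big)+C\sum_{j\ge0}p_j\,\eta(3\cdot2^jh)^{1/2}\,\Lambda_0(C2^jh).\tag{14}$$
All constants here depend only on $K$.

### E.2 Small distortion: the equality in Theorem 2(c)

Use the constants for $K=2$. By (G6) and dominated convergence, we can choose $K_0\in(1,2]$ so that every $M\in\mathsf D_{K_0}$ satisfies
$$C\sum_jp_j\,\eta(3\cdot2^jh)^{1/2}(C2^j)^2\le\tfrac12\qquad\text{for }h\le h_0(M).$$
Suppose that $\operatorname{err}_M(\gamma)=O(\gamma^{s/2})$, with $0<s\le2$. The quantity $N_\varepsilon=\sup_{r\ge\varepsilon}r^{-s}\Lambda_0(r)$ is finite for each $\varepsilon>0$. Apply (14) for $\varepsilon\le h\le h_0$, and use $\Lambda_0\le C$ at larger scales. This gives $N_\varepsilon\le C_M+N_\varepsilon/2$, with $C_M$ independent of $\varepsilon$.

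Thus $\Lambda_0(r)=O(r^s)$, and (13) gives $\tau(M)\ge s$. Since $\tau(M)\le1$, we conclude that $\operatorname{ord}(M)\le\tau(M)/2$. ∎

### E.3 The worst case: proof of Theorem 2(b)

We round a given quasidisk at scale $r$ while retaining the conformal area of its boundary layer.

**Lemma 14.** *For every $K$ there are $K'$ and $C$ with the following property. For $M\in\mathsf D_K$ and all small $r$, there is a $K'$-quasidisk $\Omega\supset M$ of diameter at most two such that*
$$\eta_\Omega(t)\le Ct/r\quad\text{for all }t>0,\qquad\Theta_M(r)\le C\,\Theta_\Omega(r).$$

*Proof.* Let $\Phi$ be the extended exterior Riemann map of (G4). On the unit circle define
$$\sigma_0(\zeta)=\sup\{t:\operatorname{diam}\Phi(B(\zeta,t))\le r\}.$$
This function is positive and $1$-Lipschitz, and tends uniformly to zero with $r$. A partition of unity gives a smooth $\sigma\asymp\sigma_0$ whose angular derivatives satisfy $|\sigma'|\le C$ and $|\sigma''|\le C/\sigma$.

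The map $t\zeta\mapsto t(1+\sigma(\zeta))\zeta$ is $C$-bi-Lipschitz on $\mathbb C$. Let $U$ be the image of $\mathbb D$ under it, and put $\Omega=\Phi(U)$. This is a $K'$-quasidisk containing $M$, of diameter at most two for small $r$.

*Flatness.* Let $\omega=(1+\sigma(\zeta))\zeta\in\partial U$. Quasisymmetry gives $|\Phi(\omega)-\Phi(\zeta)|\asymp r$, so $\delta_\Omega\le\delta_M+Cr$ on $M$. The map $\Phi$ is univalent on $B(\omega,\sigma(\zeta))$, whose image contains $B(\Phi(\omega),cr)$. Hence $|\Phi'(\omega)|\ge cr/\sigma$ and $|\Phi''/\Phi'|(\omega)\le4/\sigma$. Since $\partial U$ has curvature at most $C/\sigma$, the curvature of $\partial\Omega$ is at most $C/r$.

Let $\xi\in\partial\Omega$ and $t\le cr$. Since $\partial\Omega$ is a quasicircle, each of its points in $B(\xi,t)$ is joined to $\xi$ by an arc of diameter at most $Ct$. By the curvature bound, that point lies within $Ct^2/r$ of the tangent at $\xi$. The two remaining caps of $B(\xi,t)$ miss the boundary, and by (G1) they lie on opposite sides of it. Thus $\eta_\Omega(t)\le Ct/r$. For $t>cr$ this bound is trivial.

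*Conformal area.* Suppose $\delta_M(z)\ge4r$. The Green function $-\log|\psi_z^M|$ is harmonic on $M_{2r}$ and vanishes on $\partial M$. Caccioppoli's inequality and (G5) give
$$|\psi_z^M(M_r)|\le Cr^{-2}\int_{M_{2r}}(1-|\psi_z^M|)^2.$$
On $M_{2r}$, the Schwarz lemma and (G5) give
$$1-|\psi_z^M|\le1-|\psi_z^\Omega|\le Cr\,|(\psi_z^\Omega)'|.$$
Therefore $|\psi_z^M(M_r)|\le C|\psi_z^\Omega(\Omega_{Cr})|$. Poles with $\delta_M(z)<4r$ contribute at most $Cr^2$ to $\Theta_M(r)$. The claim follows from $\delta_M\le\delta_\Omega$ and (11). ∎

Let $\alpha>\tau_*/2$. We may assume $\alpha\le1$. Choose a quasidisk $M$ of diameter one with $\dim_2(M)<2\alpha$, and take $K'$ from Lemma 14. Suppose that the weak error is at most $C\gamma^\alpha$ throughout $\mathsf D_{K'}$. By scaling, the same bound holds for all the domains $\Omega$ of that lemma.

Fix $\varepsilon>0$, and apply (14) to $\Omega$ with $h=r^{1+\varepsilon}$. Then $\eta_\Omega(3\cdot2^jh)\le C2^jr^\varepsilon$. Using (13) and the doubling bound in (11), we obtain
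$$\Theta_\Omega(h)\le C\ell(h)\,h^{2\alpha}+C\ell(h)^3\,r^{\varepsilon/2}\,\Theta_\Omega(h).$$
For small $r$ the last term can be absorbed. Lemma 14 and doubling now give
$$\Theta_M(r)\le C\,(r/h)^{C}\,\Theta_\Omega(h)\le C\ell(h)\,r^{2\alpha-C\varepsilon},$$
where the constant in the exponent does not depend on $\varepsilon$. Letting $\varepsilon\downarrow0$ yields $\tau(M)\ge2\alpha$. This contradicts $\tau(M)\le\dim_2(M)<2\alpha$ and completes the proof of Theorem 2. ∎
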